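# Any Genome-Wide Test on Common Variants Can Be Made Private with a Few Extra Patients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many more patients must a genome-wide association study (GWAS) recruit to make its conclusions differentially private? Sharp answers are known for particular tests. For an arbitrary test, the standard method multiplies the study size by about $1/\epsilon$.

We show that the cost is additive. Suppose that genomes follow a Markov model of linkage with unknown parameters, in which every local allele pattern that occurs has frequency at least $\tau$. Take any test on $m$ SNPs and $n$ patients, with $n$ large enough to observe each pattern. We construct an $\epsilon$-differentially private test on

$$N=n+O\left(\frac{\log m}{\tau}+\frac{\log N}{\tau\epsilon^2}\right)$$

patients whose rejection probability is within $0.01$ of the original for every population in the model. The test is a black box, and privacy holds on all inputs.

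The result extends to numerical statistics, to arbitrary output spaces, and to all Bayesian networks of known structure. For small $\epsilon$ the bound improves to $\tilde O(\sqrt{n/\tau}/\epsilon)$, which is optimal. For fixed $\tau$, we also determine the private sample complexity of every composite testing problem in these models up to a logarithmic factor.

**Keywords:** Differential privacy, genome-wide association studies, hypothesis testing, Bayesian networks

## 1. INTRODUCTION

Aggregate GWAS results can reveal who took part in a study [17]. Differential privacy [14] prevents this, but privately publishing the allele frequencies at all $m$ single-nucleotide polymorphisms (SNPs) takes about $\sqrt m$ patients [6]. Johnson and Shmatikov [20] observed that investigators mostly want short answers computed from the whole genome, such as the number of significant SNPs or the location of a correlation block. They introduced the *distance-score mechanism* and gave private algorithms for five queries. They closed by suggesting that biological constraints should improve accuracy, and by raising the question of how accuracy, privacy and study cost should be balanced.

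An analyst who explores data will not keep to five queries. We therefore ask what privacy costs for an *arbitrary* analysis. The general tool is subsample-and-aggregate [25], which turns a test on $n$ patients into a private test on $O(n/\epsilon)$ patients [7, 21]. Better bounds require special structure, such as asymptotic normality [27], simple hypotheses [9], or a quadratic test statistic on independent coordinates [10, 24].

**Our contributions.** We show that, under standard models of linkage, **any test can be made private at about the cost of a single allele count.** For comparison, consider adding Laplace noise to the count of one allele of frequency $\tau$. The noisy frequency from $N=n+k$ patients has the variance of the exact frequency from $n$ patients once $Nk$ is of order $n/(\tau\epsilon^2)$. We prove that the same condition, with one more factor of $\log N$, suffices for every test, provided $n$ and $k$ are at least of order $\log(mN)/\tau$.

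1. We privately reproduce the whole power function of any test, and the whole sampling distribution of any numerical statistic (Theorem 4). The coefficient of $n$ in the sample size is one.
2. Under approximate differential privacy, we reproduce any likely output of any analysis, at a cost independent of the size of its output space (Theorem 4).
3. We show that the dependence on $n$, $\tau$ and $\epsilon$ is optimal up to a factor $\sqrt{\log N}$ whenever privacy dominates the cost (Theorem 5).
4. We characterize the private sample complexity of each composite testing problem by its non-private error exponents (Theorem 7).

The method is to *recombine* the patients into a synthetic cohort before running the analysis. Recombination essentially preserves the distribution of the data. Our main technical result is that it also erases nearly all trace of an adversarial deletion of patients, however many SNPs the analysis reads. This is the stability that a distance score needs.

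## 2. PRIVACY-PRESERVING GWAS

**Linkage.** Nearby SNPs are correlated. A common description is a Markov chain along the genome, whose transition probabilities vary with position and may differ between cases and controls. Our mechanisms need to know which earlier SNPs a given SNP may depend on. An upper bound on the order of the chain is enough. They do not need the allele frequencies, the correlations, or the list of haplotypes.

**Common variants.** Johnson and Shmatikov use a minor-allele frequency threshold because statistics of rare alleles are sensitive. Our parameter $\tau$ plays the same role for local allele patterns. Theorem 5 shows that such a parameter is necessary.

**The challenge of arbitrary statistics.** A distance score is accurate when deleting any $s\approx1/\epsilon$ patients leaves the answer nearly unchanged. An arbitrary analysis need not have this property, even on typical data. A union bound over the $\binom Ns$ deletions requires error probability about $N^{-s}$, and reaching this by repetition restores the factor $1/\epsilon$. After recombination, the factor $\binom Ns$ is in effect replaced by $\binom Ns^{\eta}$, where $\eta=O(sn/(\tau Nk))$.

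## 3. TECHNICAL PRELIMINARIES

A record is $x=(x_0,x_1,\ldots,x_m)$. Here $x_0$ is the disease status and the other symbols, from finite alphabets, are alleles or genotypes. A database $D$ has $N=n+k$ records. For $S\subseteq[N]$, we write $D_{-S}$ for $D$ without the records in $S$. The letter $S$ always denotes a set of size $s\ge1$.

**Linkage models.** A *linkage model* is a list of public maps $u_j(x_0,\ldots,x_{j-1})$ for $0\le j\le m$. A record is in the *context* $c=(j,u)$ if $u_j(x)=u$. For a distribution $P$ on records, let $p_c$ be the probability of being in context $c$. Let $p_{c,a}$ be the probability of the *cell* $(c,a)$, that is, of being in context $c$ and having $x_j=a$.

DEFINITION 1. *The class $\mathcal P_\tau$ consists of the distributions for which (i) the law of each $x_j$ given $x_0,\ldots,x_{j-1}$ depends only on $u_j$, and (ii) every $p_{c,a}$ is either zero or at least $\tau$. The model is* decomposable *if, for each $j\ge1$, there is an $i<j$ such that $u_j$ is a function of $(u_i,x_i)$.*

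A Markov chain of order $w$ has $u_j=(x_0,x_{j-w},\ldots,x_{j-1})$ and is decomposable. So are independent SNPs, independent haplotype blocks, and tree models. Every Bayesian network is a linkage model, with $u_j$ listing the values of the parents of node $j$. We assume no decay of correlations. Throughout, let

$$h=\begin{cases}\min(n,k)&\text{if the model is decomposable,}\\ \min(n,k^2/N)&\text{otherwise.}\end{cases}$$

**Differential privacy.** Two databases are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. We omit $\delta$ when it is zero, and we take $0<\epsilon\le1$. The probability of any event then changes by at most $\epsilon+\delta$ between neighbors.

If a score $q(y,D)$ changes by at most one between neighbors, then sampling $y$ with probability proportional to $e^{\epsilon q(y,D)/2}$ is $\epsilon$-differentially private [23].

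**Relative entropy.** We use the chain rule, convexity and data processing for $\mathrm{KL}$, Pinsker's inequality, and the bound $\mathrm{KL}\le\chi^2$. We need one further fact. Suppose that under $\mathbb P$, the variable $H$ counts the marked balls in a sample of size $s$ drawn without replacement. Hoeffding [16] proved that $\mathbb E_{\mathbb P}e^{\lambda(H-\mathbb E_{\mathbb P}H)}\le e^{\lambda^2s/8}$. The variational formula for relative entropy then gives, for every $\mathbb Q$,

$$(\mathbb E_{\mathbb Q}H-\mathbb E_{\mathbb P}H)^2\le\tfrac s2\,\mathrm{KL}(\mathbb Q\|\mathbb P).\tag{1}$$

The letter $C$ denotes a sufficiently large absolute constant.

## 4. GWAS QUERIES

A *query* is any randomized algorithm $A$ that maps $n$ records to a finite, totally ordered set $R$. A *test* is a query with $R=\{0,1\}$.

DEFINITION 2. *A mechanism $\mathcal M$ on $N$ records* $\xi$-simulates *$A$ if, for all $P\in\mathcal P_\tau$ and $y\in R$,*

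$$\Big|\Pr_{D\sim P^N}[\mathcal M(D)\le y]-\Pr_{Z\sim P^n}[A(Z)\le y]\Big|\le\xi.$$

The private answer is thus distributed almost like the answer of a non-private study of $n$ patients. The level and power of a test, the calibration of a p-value, and the coverage of a one-sided confidence bound all carry over up to an additive $\xi$.

One example is the exact number of significant SNPs, which has $|R|=m+1$ and worst-case sensitivity $m$. Others are the smallest p-value over all SNP pairs and a heritability estimate, each given to finite precision.

Some queries have very large ranges, which we order arbitrarily. Examples are the set of all significant SNPs, the full partition of the genome into blocks, and the transcript of an adaptive exploration. For these we guarantee that a likely answer remains likely.

## 5. RECOMBINATION MECHANISM

The *pool* of a context $c=(j,u)$ in a database is the multiset of symbols $x_j$ of the records in that context.

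**Algorithm 1: Recombine.** Start with $n$ empty records. For $j=0,\ldots,m$, extend each new record by a symbol drawn uniformly, without replacement, from the input's pool for that record's current context. If the pool is empty, use a fixed default symbol.

For independent SNPs, this subsamples each column separately. For a Markov chain, it splices genomes at positions where they agree. The next theorem says that the output resembles a fresh cohort even if an adversary first inspects the database and deletes $s$ patients.

THEOREM 1. *Let $P\in\mathcal P_\tau$, $D\sim P^N$ and $k\ge128s/\tau$. Put*

$$\kappa=\frac{128\,ns^2\ln N}{\tau Nk},\qquad\beta=\frac{8mN^2}{\tau}e^{-\tau h/32}.$$

*Let $\varphi$ be any function from cohorts of $n$ records to $[0,1]$. Let $\mu$ be its mean under $P^n$, and let $\Phi_S=\mathbb E[\varphi(\mathsf{Recombine}(D_{-S}))\mid D]$. Then*

$$\mathbb E\max_S\Phi_S\le\mu+\sqrt{\kappa/2}+\beta,\tag{2}$$

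$$\Pr\big[\max_S\Phi_S\ge\tfrac12\big]\le2e^{\kappa}\sqrt{\mu+\beta}+\beta.\tag{3}$$

### 5.1 An inequality for urns

Consider finitely many urns of colored balls. Their contents are fixed, and they are arranged in independent, uniformly random orders. Let $U_c$ list the colors of the bottom $s$ balls of urn $c$, or of all its balls if there are fewer. Let $U=(U_c)_c$.

A sampler visits the urns in a fixed order and draws from the top. It decides whether to draw, move on or halt using only the colors it has drawn. Let $Y$ be its transcript. Before a draw, let $b$ be the number of balls left in the current urn, $b_a$ the number of color $a$, and $b_{\min}$ the smallest nonzero $b_a$. The *weight* of the draw is $w=4s/(b\,b_{\min})$.

LEMMA 1. *Suppose that on every run, $b\ge2s$ at each draw and the draws from each urn have total weight at most $\eta$. Let $\mathbb P$ be the law of $(U,Y)$. If the density of $\mathbb Q$ with respect to $\mathbb P$ is a function of $U$, then*

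$$\mathrm{KL}(\mathbb Q_Y\|\mathbb P_Y)\le\eta\,\mathrm{KL}(\mathbb Q_U\|\mathbb P_U).$$

The factor $\eta$ does not grow with the number of urns.

PROOF. Consider a draw from urn $c$. Let the history $G$ consist of $U_{<c}$ and all earlier draws, and set

$$J(G)=\mathrm{KL}(\mathbb Q_{U_c|G}\|\mathbb P_{U_c|G}).$$

Under $\mathbb P$, given $G$, the next color has law $\pi_a=b_a/b$, and $U_c$ is a uniform sample of $s$ of the $b$ remaining balls.

Let $H_a$ count color $a$ in $U_c$. Given $G$ and $U$, the next color has law $(b_a-H_a)/(b-s)$. This holds under both measures, because their density ratio depends only on $U$. Its law under $\mathbb Q$ given $G$ is therefore

$$\pi'_a=\pi_a-\frac{\Delta_a}{b-s},\qquad\text{where }\Delta_a=\mathbb E_{\mathbb Q}[H_a\mid G]-s\pi_a.$$

Apply (1), marking the colors with $\Delta_a>0$. Since $\sum_a\Delta_a=0$,

$$\sum_a\Delta_a^2\le2\Big(\sum_{a:\Delta_a>0}\Delta_a\Big)^2\le sJ(G).$$

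Using $b-s\ge b/2$, we obtain

$$\mathrm{KL}(\pi'\|\pi)\le\sum_{a:b_a>0}\frac{\Delta_a^2}{(b-s)^2\pi_a}\le wJ(G).\tag{4}$$

Let $G'$ be $G$ together with the next color. That color has the same law under both measures given $(G,U_c)$, so the chain rule gives $\mathbb E_{\mathbb Q}[J(G')\mid G]\le J(G)$.

Let $\rho(G)$ be $\eta$ minus the weight already spent on urn $c$. Then $\rho(G')=\rho(G)-w$ is nonnegative and is determined by $G$. Hence

$$\rho(G)J(G)\ge wJ(G)+\mathbb E_{\mathbb Q}[\rho(G')J(G')\mid G].$$

This telescopes. The expected sum of $wJ(G)$ over the draws from urn $c$ is at most $\eta\,\mathbb E_{\mathbb Q}J(G_c)$, where $G_c$ consists of $U_{<c}$ and the draws from earlier urns.

The law $\pi$ depends only on the earlier draws. By the chain rule and convexity, $\mathrm{KL}(\mathbb Q_Y\|\mathbb P_Y)$ is thus at most the expected sum of the left side of (4) over all draws. This is at most $\eta\sum_c\mathbb E_{\mathbb Q}J(G_c)$.

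Finally, expand $\mathrm{KL}(\mathbb Q\|\mathbb P)$ by the chain rule in the order $U_1$, draws from urn 1, $U_2$, and so on. The terms $\mathbb E_{\mathbb Q}J(G_c)$ all appear. Their sum is therefore at most $\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathrm{KL}(\mathbb Q_U\|\mathbb P_U)$. ∎

### 5.2 Proof of Theorem 1

We represent recombination as an urn process in which the contents of the urns do not depend on $S$. Contexts and cells of probability zero never occur in this process, and we ignore them. At most $(m+1)/\tau$ cells remain.

**Step 1: Stacks and urns.** For each context $c$, independently put the records of $D$ in that context in uniformly random order. List their symbols, and continue the list forever with fresh samples from the law $(p_{c,a}/p_c)_a$. Call this list the *stack* $V_c$. Define

$$L_c=\begin{cases}\text{the size of the pool of }c\text{ in }D&\text{if the model is decomposable,}\\ \lceil p_c(n+k/2)\rceil&\text{otherwise.}\end{cases}$$

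Let $W_c$ be the multiset of the first $L_c$ entries of $V_c$, and let $W=(W_c)_c$. In both cases $L_c\le N$, and $L_c$ is a function of the multisets $W_{c'}$ at earlier positions. In the decomposable case this holds because $L_c$ is a sum of cell counts at one earlier position.

Fix $S$. Among the first $L_c$ entries of $V_c$, mark those that come from records in $S$. Then mark the last unmarked ones until $\min(s,L_c)$ are marked. Rearrange these $L_c$ entries by putting the unmarked ones first, in a fresh uniformly random order, and the marked ones last. Call the resulting stack $V^S_c$. Let $U^S$ list the marked entries of all the stacks.

We claim that the stacks $V_c^S$ are independent, each with i.i.d. entries of law $(p_{c,a}/p_c)_a$. Condition on the columns of $D$ before $j$, on all auxiliary randomness for those columns, and on the orders used at position $j$. This fixes the earlier stacks. For each context at position $j$, it also fixes the records in that context, the length $L_c$, and the rearrangement. By Definition 1, the symbols in column $j$ are still independent with the stated laws. The claim follows by induction on $j$.

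The rearrangement does not change $W$. The event that $W$ takes a given value fixes every $L_c$, and is an intersection of events about individual stacks. Given $W$, the first $L_c$ entries of the stacks $V^S_c$ therefore form independent, uniformly ordered urns, with bottom balls $U^S$.

Because the unmarked entries were freshly shuffled, they are conditionally independent of $D$ given $(W,U^S)$.

**Step 2: The sampler.** Build $n$ records position by position and context by context. For each new record in context $c$, in order of record index, take the next entry from the top of $V_c^S$. Let $n_c$ be the number of new records in context $c$; it is known on arrival at urn $c$. The sampler *aborts* on arrival unless

$$L_c\ge Np_c/2,\qquad n_c\le2np_c,\qquad L_c-n_c\ge kp_c/4.\tag{5}$$

It also aborts before a draw unless

$$b_a\ge b\,p_{c,a}/(2p_c)\quad\text{for all }a.\tag{6}$$

These checks use $P$, but the sampler appears only in the analysis. Let $Y^S$ be its transcript. By Step 1, the law $\nu$ of $(W,Y^S)$ does not depend on $S$.

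At every draw, $b\ge k\tau/4\ge2s$, so only unmarked entries are drawn. Also $b_{\min}\ge b\tau/(2p_c)$. The total weight spent on urn $c$ is thus at most

$$\frac{8sp_c}{\tau}\sum_{b=L_c-n_c+1}^{L_c}\frac1{b^2}\le\frac{8sp_c}{\tau}\cdot\frac{n_c}{L_c(L_c-n_c)}\le\frac{128\,sn}{\tau Nk}=:\eta.$$

Note that $\eta\le1$ and $\eta\ln\binom Ns\le\kappa$.

Call $D$ *short* if some pool has fewer than $L_c$ symbols. This cannot happen in a decomposable model. Given a database that is not short, the unmarked entries of $V_c^S$ are a uniform ordered sample without replacement from the pool of $c$ in $D_{-S}$. These samples are independent across contexts. The sampler can therefore be coupled with $\mathsf{Recombine}(D_{-S})$ so that the two agree unless the sampler aborts.

Let $\varphi^*$ equal 1 on aborted transcripts, and equal $\varphi$ of the resulting cohort otherwise. Then

$$\Phi_S\le\mathbb E[\varphi^*(Y^S)\mid D]\qquad\text{whenever }D\text{ is not short.}\tag{7}$$

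**Step 3: Aborts are rare.** If the checks are skipped, the sampler reads fresh entries of independent i.i.d. stacks. It then produces exactly $P^n$, and $n_c\sim\mathrm{Bin}(n,p_c)$. We apply the Chernoff and Bernstein bounds to this run.

- For each context, $\Pr[n_c>2np_c]\le e^{-\tau n/3}$.
- In a decomposable model, extend the run to $N$ records. By induction on the position, exactly $L_c$ of them are in context $c$. Thus $L_c\sim\mathrm{Bin}(N,p_c)$ and $L_c-n_c\sim\mathrm{Bin}(k,p_c)$. The first and third conditions of (5) each fail with probability at most $e^{-\tau k/8}$.
- In any other model, the first condition always holds. The third fails only if $n_c>np_c+kp_c/4$, which has probability at most $e^{-\tau k^2/(32N)}$. The pool of $c$ has fewer than $L_c$ symbols with probability at most $e^{-\tau k^2/(8N)}$.
- Suppose that (5) holds and (6) fails for $a$. Then some segment of the first $N$ entries of the stack, of length at least $kp_c/4$, contains less than half its expected number of copies of $a$. That expectation is at least $k\tau/4$. For each cell, this has probability at most $N^2e^{-\tau k/32}$.

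Summing over contexts and cells,

$$\Pr[\text{abort}]+\Pr[\text{short}]\le\frac{m+1}{\tau}(N^2+3)e^{-\tau h/32}\le\beta.$$

We also have $\mathbb E_\nu\varphi^*\le\mu+\Pr[\text{abort}]$.

**Step 4: Adversarial deletion.** Let $\hat S=\hat S(D)$ maximize $\Phi_S$. Let $E$ be an event of positive probability determined by $D$. Let $\nu'$ be the law of $(W,Y^{\hat S})$ given $E$, and put $\lambda_W(S)=\Pr[\hat S=S\mid E,W]$.

Fix $W$, and condition further on $E\cap\{\hat S=S\}$. By the conditional independence in Step 1, this reweights the law of $(U^S,Y^S)$ by a function of $U^S$. That function is at most $1/(\Pr[E\mid W]\lambda_W(S))$. The chain rule, convexity and Lemma 1 give

$$\mathrm{KL}(\nu'\|\nu)\le\mathbb E\left[\ln\frac{\Pr[E\mid W]}{\Pr[E]}+\eta\ln\frac1{\Pr[E\mid W]\,\lambda_W(\hat S)}\;\middle|\;E\right].$$

Now $(1-\eta)\ln\Pr[E\mid W]\le0$, and the entropy of $\lambda_W$ is at most $\ln\binom Ns$. Therefore

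$$\mathrm{KL}(\nu'\|\nu)\le\ln\frac1{\Pr[E]}+\kappa.\tag{8}$$

To prove (2), let $E$ be the sure event. Pinsker's inequality gives $\mathbb E_{\nu'}\varphi^*\le\mathbb E_\nu\varphi^*+\sqrt{\kappa/2}$. Combine this with (7) and Step 3.

To prove (3), let $E$ be the event that $D$ is not short and $\Phi_{\hat S}\ge1/2$. If $\Pr[E]>0$, then (7) gives $\mathbb E_{\nu'}\varphi^*\ge1/2$, while $\mathbb E_\nu\varphi^*\le\mu+\beta$. Data processing, applied to a coin of bias $\varphi^*$, yields

$$\mathrm{KL}(\nu'\|\nu)\ge\tfrac12\ln\frac1{\mu+\beta}-\ln2.$$

By (8), $\Pr[E]\le2e^\kappa\sqrt{\mu+\beta}$. Adding $\Pr[\text{short}]$ completes the proof. ∎

## 6. QUERY MECHANISMS

Both mechanisms begin by drawing one uniform number $v\in(0,1)$. For each $S$ they compute

$$F_S(y)=\Pr[A(\mathsf{Recombine}(D_{-S}))\le y\mid D],\qquad f_S=\min\{y:F_S(y)\ge v\}.$$

Privacy relies on one fact only: for fixed $v$, the value $f_S$ does not depend on the records in $S$. In particular, **privacy holds even if the linkage model is wrong.** The two aggregation rules below are known [13, 15, 22, 28]. We include their short proofs.

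### 6.1 Ordered answers

Let $\ell(y)$ be the least size of a set $T\subseteq[N]$ such that $f_S\le y$ for every $S\supseteq T$. Sets of size $s+1$ qualify vacuously. Write $y^-$ for the predecessor of $y$. For the least $y$, put $\ell(y^-)=s+1$ and $F_S(y^-)=0$.

The mechanism $\mathsf{Ordered}$ outputs $y$ with probability proportional to $e^{\epsilon q(y)/2}$, using the distance score

$$q(y)=\min\left\{\tfrac{s+1}2-\ell(y),\ \ell(y^-)-\tfrac{s+1}2\right\}.$$

THEOREM 2. $\mathsf{Ordered}$ *is $\epsilon$-differentially private. Its output lies in $[\min_Sf_S,\max_Sf_S]$ except with probability at most $|R|e^{-\epsilon s/4}$.*

PROOF. Suppose that $D$ and $D'$ differ in record $i$. If $T$ qualifies for $D$, then $T\cup\{i\}$ qualifies for $D'$. So $\ell$ and $q$ change by at most one, which proves privacy.

The least $y$ with $\ell(y)\le(s+1)/2$ has $q(y)\ge0$. If $y<\min_Sf_S$, then $\ell(y)=s+1$. If $y>\max_Sf_S$, then $\ell(y^-)=0$. In both cases $q(y)\le-(s+1)/2$, so $y$ is output with probability at most $e^{-\epsilon s/4}$. ∎

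### 6.2 Answers from large spaces

Let $T$ be a smallest set such that $f_S$ takes a single value over all $S\supseteq T$, with ties broken by a fixed rule. The mechanism $\mathsf{Stable}$ outputs that value if $|T|+\mathrm{Lap}(1/\epsilon)\le s/4$. Otherwise it outputs $\bot$.

THEOREM 3. *If $s\ge6+(4/\epsilon)\ln(1/\delta)$, then* $\mathsf{Stable}$ *is $(\epsilon,\delta)$-differentially private. If all $f_S$ are equal, it outputs their value except with probability at most $e^{-\epsilon s/4}$.*

PROOF. Let $T$ and $T'$ be the sets for two databases that differ in record $i$. As before, their sizes differ by at most one.

If both sizes are at most $(s-1)/2$, then some $S$ contains $T\cup T'\cup\{i\}$. The two candidate values then agree, and the Laplace noise gives $\epsilon$-privacy.

Otherwise both sizes exceed $(s-3)/2$. Each database then yields $\bot$ except with probability at most $e^{-\epsilon(s-6)/4}\le\delta$.

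The last claim follows because $T$ is empty when all $f_S$ are equal. ∎

## 7. UTILITY

### 7.1 Arbitrary queries

The following is our main result.

THEOREM 4. *Fix a linkage model, a query $A$ on $n$ patients, and $0<\xi<1/2$. With $s$ as specified below, suppose that $N=n+k$ satisfies*

$$\tau h\ge C\ln\frac{mN}{\xi}\qquad\text{and}\qquad Nk\ge\frac{C\,n\,s^2\ln N}{\tau\xi^2}.\tag{9}$$

*(a) For $s=\lceil(4/\epsilon)\ln(3|R|/\xi)\rceil$,* $\mathsf{Ordered}$ *is $\epsilon$-differentially private and $\xi$-simulates $A$.*

*(b) For $s=6+\lceil(4/\epsilon)\ln(3/(\delta\xi))\rceil$,* $\mathsf{Stable}$ *is $(\epsilon,\delta)$-differentially private. For all $P\in\mathcal P_\tau$ and $y\in R$,*

$$\Pr_{D\sim P^N}[\mathsf{Stable}(D)=y]\ge\Pr_{Z\sim P^n}[A(Z)=y]-\xi.$$

PROOF. Privacy follows from Theorems 2 and 3. We next check that $k\ge128s/\tau$. If $k\le n$, then $N\le2n$, and (9) gives $k\ge Cs^2/(2\tau)$. If $k>n$, then $2k^2\ge Nk\ge Cs^2/\tau^2$, because $\tau n\ge1$. So Theorem 1 applies. Since $1/\tau\le N$, condition (9) also gives $\sqrt{\kappa/2}+\beta\le\xi/3$.

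Let $F(y)=\Pr_{Z\sim P^n}[A(Z)\le y]$. Apply (2) to $\varphi(z)=\Pr[A(z)\le y]$ and to $1-\varphi$. This gives

$$F(y)-\xi/3\le\mathbb E\min_SF_S(y)\le\mathbb E\max_SF_S(y)\le F(y)+\xi/3.\tag{10}$$

We have $f_S\le y$ exactly when $v\le F_S(y)$. Hence

$$\Pr[\max_Sf_S\le y]=\mathbb E\min_SF_S(y),\qquad\Pr[\min_Sf_S\le y]=\mathbb E\max_SF_S(y).$$

By Theorem 2, the output of $\mathsf{Ordered}$ lies between $\min_Sf_S$ and $\max_Sf_S$ except with probability $\xi/3$. This proves (a).

For (b), all $f_S$ equal $y$ whenever $\max_SF_S(y^-)<v\le\min_SF_S(y)$. By (10), this has probability at least $\Pr[A(Z)=y]-2\xi/3$. Theorem 3 loses at most a further $\xi/3$. ∎

**Number of extra patients.** Let $\Lambda=\ln(mN/\xi)$ and $V=s^2\ln N/(\tau\xi^2)$. Assume $n\ge C\Lambda/\tau$, which can be arranged by letting $A$ ignore some records. In a decomposable model, (9) holds with

$$k=O\big(\Lambda/\tau+\min\{V,\sqrt{nV}\}\big).$$

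Any other linkage model requires a further $O(\sqrt{n\Lambda/\tau})$ patients.

For a test and fixed $\xi$, we have $V=O(\ln N/(\tau\epsilon^2))$, which gives the bound in the abstract. For the exact number of significant SNPs, $V$ grows by a factor $O(\ln^2m)$. No gap between significant and insignificant SNPs is needed.

Letting $\xi$ tend to zero slowly gives the following.

COROLLARY 1. *Suppose that $\tau n/\ln(mn)\to\infty$ and $\epsilon^2\tau n/\ln n\to\infty$. In any linkage model, every sequence of tests on $n$ patients is $o(1)$-simulated by $\epsilon$-differentially private tests on $(1+o(1))n$ patients.*

Under these conditions, privacy preserves even the leading constant of a sharp detection threshold, such as the one attained by higher criticism [12].

**Running time.** Each $F_S$ can be replaced by the empirical distribution of $O(\xi^{-2}(s\ln N+\ln(1/\xi)))$ simulations, with seeds chosen independently of the data. Privacy holds for every choice of seeds. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $S$, the error grows by $O(\xi)$. The distances can be found by enumerating $N^{O(s)}$ sets. For a polynomial-time test, with $\epsilon$ and $\xi$ fixed, the private test therefore runs in polynomial time.

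### 7.2 A lower bound

THEOREM 5. *Let $\tau\le1/4$ and $n\ge100/\tau$. In the model of independent binary symbols, there is a test on $n$ patients such that every $(\epsilon,\delta)$-differentially private mechanism that $\frac14$-simulates it has*

$$N\ge\frac{\sqrt{n/\tau}}{30(\epsilon+\delta)}.$$

PROOF. We use the standard coupling argument [1]. Let one SNP have frequency either $\tau$ or $\tau+10\sqrt{\tau/n}\le2\tau$, and let all other symbols be fair coins. The test compares that SNP's count with the midpoint of its two possible means. By Chebyshev's inequality, it errs with probability at most $2/25$.

The mechanism's rejection probabilities under the two populations must then differ by more than $1/3$. The two databases can be coupled to differ in $10N\sqrt{\tau/n}$ records in expectation. Each differing record changes the rejection probability by at most $\epsilon+\delta$. ∎

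When $V\ge n$, Theorem 4 gives $N=O(\sqrt{n\ln N/\tau}/\epsilon)$ for tests, so the bounds match up to $\sqrt{\ln N}$. The condition on $\epsilon$ in Corollary 1 is likewise necessary up to its logarithm. At $\tau=100/n$ the lower bound becomes $\Omega(n/\epsilon)$, so very rare variants do force the cost of subsample-and-aggregate.

### 7.3 The cost of a given testing problem

Theorem 5 concerns the worst test. A query that errs very rarely can be made private more cheaply.

THEOREM 6. *Let $P\in\mathcal P_\tau$. Suppose that under $P^n$, the output of $A$ lies in an interval $I\subseteq R$ with probability at least $1-e^{-t}$. Suppose also that*

$$\tau h\ge C(t+\ln(mN)),\qquad k\ge\frac{128s}\tau,\qquad Nk\ge\frac{512\,ns^2\ln N}{\tau t}.$$

*Then* $\mathsf{Ordered}$*, run with $v=1/2$, outputs an element of $I$ except with probability at most $4e^{-t/4}+|R|e^{-\epsilon s/4}$.*

PROOF. Take $\varphi(z)=\Pr[A(z)\notin I]$. If $f_S\notin I$, then $\Phi_S\ge1/2$. The hypotheses give $\mu,\beta\le e^{-t}$ and $\kappa\le t/4$. By (3), all $f_S$ lie in $I$ except with probability $2\sqrt2e^{-t/4}+e^{-t}\le4e^{-t/4}$. Now apply Theorem 2. ∎

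Let $\mathcal H_0,\mathcal H_1\subseteq\mathcal P_\tau$ be any nonempty hypotheses. Let $N^*(\epsilon)$ be the least number of patients for which some $\epsilon$-differentially private test has both error probabilities at most $1/3$.

Call a pair $(n,t)$ with $12\le t\le n$ *achievable* if some non-private test on $n$ patients has both error probabilities at most $e^{-t}$. Define

$$\Psi=\inf_{(n,t)\text{ achievable}}\left(n+\frac1\epsilon\sqrt{\frac nt}\right).$$

THEOREM 7. $\ \Psi/C\le N^*(\epsilon)\le C\,\Psi\,\tau^{-1}\ln(m\Psi/\tau)$.

PROOF. For the upper bound, take an achievable pair $(n,t)$ of value at most $2\Psi$. Let $\Lambda'=\ln(m\Psi/\tau)$, and let $K$ be a large constant. Regard the test as a query on $n'=\lceil K(n+\Lambda')/\tau\rceil$ records. Put $N=\lceil K^2\Psi\Lambda'/\tau\rceil$ and $s=\lceil12/\epsilon\rceil$.

We check the hypotheses of Theorem 6 with $n'$ in place of $n$. For large $K$ we have $N\ge4n'$, so $k\ge N/2$ and $h=n'$. The first hypothesis holds because $t\le n$ and $\ln(mN)=O(\Lambda'\ln K)$. The second holds because $\Psi\ge1/\epsilon$. The third holds because

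$$\frac{n's^2\ln N}{\tau t}=O\left(K\ln K\cdot\frac{\Psi^2\Lambda'^2}{\tau^2}\right),\qquad\text{while}\qquad Nk\ge\frac{K^4\Psi^2\Lambda'^2}{2\tau^2}.$$

The private test errs with probability at most $6e^{-3}<1/3$.

For the lower bound, let $g(D)$ be the rejection probability of a successful private test on $N$ patients. Changing one record changes $g$ by at most $\epsilon$. Since $g$ must vary by at least $1/3$, we have $N\ge1/(3\epsilon)$.

By McDiarmid's inequality, the non-private test $\mathbf 1[g(D)>1/2]$ has error at most $e^{-t_0}$, where $t_0=1/(18N\epsilon^2)\le N$. If $t_0\ge12$, then $(N,t_0)$ is achievable and $\Psi\le(1+\sqrt{18})N$.

Otherwise $1/\epsilon=O(\sqrt N)$. A majority vote over a constant number of independent runs shows that $(O(N),12)$ is achievable. Again $\Psi=O(N)$. ∎

### 7.4 Global association under linkage

As an application, consider testing whether the genome is associated with the disease at all. Let cases and controls be equally likely, and let $u_j=(x_0,u'_j(x_1,\ldots,x_{j-1}))$ for $j\ge1$. Under $\mathcal H_0$, the two groups have the same unknown genotype distribution. Under $\mathcal H_1$, their distributions are at total variation distance at least $\alpha$.

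THEOREM 8. *For fixed $\tau$ and any such linkage model,*

$$N^*(\epsilon)=\tilde O\left(\frac{\sqrt m}{\alpha^2}+\frac{m^{1/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac1{\alpha\epsilon}\right).$$

PROOF. Constants here may depend on $\tau$. We show that $(n,t)$ is achievable for some $n=O((\sqrt{mt}+t)/\alpha^2)$.

Except with probability $e^{-t}/2$, every cell of positive probability occurs, and the pool of each context of positive probability has at least $\tau n/2$ symbols. If cases and controls show different sets of cells, reject.

Otherwise, let $\theta$ be the difference between the two groups' vectors of conditional probabilities $p_{c,a}/p_c$. It has $O(m)$ coordinates and vanishes under $\mathcal H_0$. Under $\mathcal H_1$, Pinsker's inequality, the chain rule and $\mathrm{KL}\le\chi^2$ give $\|\theta\|_2^2\ge2\tau\alpha^2$.

Take two disjoint batches of $\lfloor\tau n/4\rfloor$ symbols from each pool, and form two empirical estimates $\theta+e_1$ and $\theta+e_2$. As in Step 1, the batches are segments of independent i.i.d. stacks. Defined from those stacks, $e_1$ and $e_2$ are independent, centered, sub-Gaussian vectors with variance proxy $O(1/n)$.

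The standard norm bound gives $\|e_1\|_2^2=O((m+t)/n)$ except with probability $e^{-t}/4$. Apply sub-Gaussian tail bounds to $\langle\theta,e_1+e_2\rangle$, and to $\langle e_1,e_2\rangle$ given $e_1$. With total failure probability at most $e^{-t}/2$,

$$\big|\langle\theta+e_1,\theta+e_2\rangle-\|\theta\|_2^2\big|=O\left(\|\theta\|_2\sqrt{t/n}+(\sqrt{mt}+t)/n\right).$$

Comparing the inner product with $\tau\alpha^2$ therefore gives the required test.

For $12\le t\le12m$, it follows that

$$\Psi=O\left(\frac{\sqrt{mt}}{\alpha^2}+\frac{(m/t)^{1/4}}{\alpha\epsilon}\right).$$

Choose the $t$ in this range that is closest to $(\alpha/\epsilon)^{4/3}m^{-1/3}$, and apply Theorem 7. ∎

Narayanan [24] proved this rate optimal for independent coordinates and a known null distribution. Theorem 8 attains it under unknown linkage parameters and an unknown null.

## 8. RELATED WORK

The distance score of Johnson and Shmatikov [20] was later analyzed as the inverse sensitivity mechanism [3]. It underlies the conversions of robust estimators into private ones [4, 18]. Those conversions start from a stable estimator, whereas Theorem 1 produces one from an arbitrary estimator.

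$\mathsf{Ordered}$ aggregates with the shifted inverse mechanism of Fang, Dong and Yi [15]. Its use for black-box functions is due to Linder et al. [22] and Steinke and Steinke [28]. Their guarantees assume that the function is accurate on all the subsets evaluated, or pay a union bound over those subsets. Brown et al. [5] give polynomial-time methods for monotone statistics. $\mathsf{Stable}$ is an instance of propose-test-release [13].

Smith [27] showed that privacy is asymptotically free for a broad class of asymptotically normal estimators. Our results assume nothing about the statistic and instead restrict the population. Canonne et al. [9] characterized private testing between two simple hypotheses. Theorem 7 gives a characterization for composite hypotheses within a linkage model. The closest high-dimensional results are those of Canonne et al. [10] and Narayanan [24], who privatize a particular quadratic statistic for product and Gaussian distributions.

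Resampling given sufficient statistics is classical [11] and has been used to construct knockoffs [19]. Treating a Bayesian network as a collection of conditional coins is also familiar [8]. Lemma 1 is a strong data-processing inequality in the sense of Ahlswede and Gács [2]. Bounding selection bias by the entropy of the selection follows Russo and Zou [26]. Our contribution is the bound showing that recombination contracts the effect of adversarial deletions, together with its consequences for privacy.

The lower bounds for releasing many frequencies [6] or selecting many SNPs [29] remain in force. Theorem 4(b) is consistent with them because it only reproduces individual answers that the original analysis gives with substantial probability.

## 9. CONCLUSION

For common variants under a known linkage structure, any test can be made private at about the cost of one noisy allele count. When $\epsilon$ is well above $1/\sqrt{\tau n}$, the extra patients are a vanishing fraction of the study. Below that point, our bound is optimal up to a factor $\sqrt{\log N}$.

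These results concern sample size and do not yet give a practical tool. The constants are large, and the running time is exponential in $1/\epsilon$. We do not know whether the logarithmic gap can be closed, or whether order $1/\epsilon^2$ extra patients are needed when $k\ll n$. Models with hidden ancestry or unknown long-range dependence are not covered, because it is not clear where their genomes can be spliced.
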